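# Sharp limits of front-door identification in summary causal graphs with feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

The front-door criterion for summary causal graphs (Assaad, 2025) excludes feedback among treatment, mediator and outcome. We study how far this exclusion can be lifted for finite-valued time series with a strictly positive distribution, when only the treatment and outcome series are confounded. Suppose that the treatment has no self-loop, that no directed edge joins treatment and outcome, and that their strongly connected components contain no 2-cycle. Then the total effect of a binary treatment on a binary outcome is identifiable at every lag, whatever other cycles are present and without faithfulness. If every cycle through the treatment passes through the outcome, the same holds for three treatment levels and any finite outcome, but it can fail for four levels. In that class, with $n$ treatment levels and a binary outcome, identification is guaranteed when each outcome value has conditional probability at least

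$$\varepsilon_n=\frac12\left(1-\sqrt{\frac{m}{2m-1}}\right),\qquad m=\lfloor n/2\rfloor .$$

A graph on five series shows that this constant is optimal for every $n\ge4$ and every lag. On that graph, for $n\ge 4$ and any overlap bound in $[\varepsilon_n,1/2)$, the effect is identifiable but no do-free formula computes it.

## 1 Introduction

Does today's dose of a sedative change the risk of hypotension tomorrow? Dose and blood pressure have unrecorded common causes, so adjustment cannot answer this question. A measured mediator may answer it, through the front-door criterion (Pearl, 1995). In a monitored patient, however, blood pressure triggers alarms, and alarms change the dose. With daily records, the analyst may know all these influences without knowing their order within a day.

A summary causal graph (SCG) expresses this kind of knowledge. It has one vertex per time series and leaves the lags unspecified. Building on Eichler and Didelez (2010), Assaad (2025) proposed a front-door criterion for the effect of one time point on another in an SCG. The criterion excludes cycles that join the mediator to the treatment or to the outcome, and Section 5 of that paper argues that five graphs with such cycles are not identifiable. The paper closes by asking for a complete criterion, together with a do-free formula that needs no information about the distribution.

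Other results on SCGs concern adjustment (Assaad et al., 2024; Yvernes et al., 2025) or interventions on entire series (Ferreira and Assaad, 2025). Jahn et al. (2025) treat fully specified time series graphs, and the generalized front-door criterion of Wu and Robeva (2026) also starts from a known graph. Two works are closer to ours. Loranchet and Assaad (2025) orient instantaneous edges from an SCG, assuming faithfulness and no latent confounding. Bhattacharya and Nabi (2022) test a front-door model through a Verma constraint (Robins, 1986; Verma and Pearl, 1990) on an auxiliary variable. They assume a form of faithfulness, and that the auxiliary variable is not caused by the treatment. We use the same constraint with neither assumption. The absence of 2-cycles is also known to help in linear cyclic models (Améndola et al., 2020).

We work with finite state spaces, strict positivity, and confounding restricted to the treatment and outcome series, as in every figure of Assaad (2025). We exclude a self-loop at the treatment, directed edges between treatment and outcome, and 2-cycles in their strongly connected components. Under these restrictions we prove three results.

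- **Feedback is often harmless (Theorem 1).** The effect is identifiable if the outcome is not an ancestor of the treatment, or if both are binary. This covers two of the five graphs said to be non-identifiable in Assaad (2025).
- **There is an exact numerical limit (Theorems 1 and 2).** Among graphs in which every cycle through the treatment meets the outcome, three treatment levels always permit identification. For $n\ge4$ levels and a binary outcome, the overlap needed in the worst case is exactly $\varepsilon_n$.
- **Identification need not give a formula (Corollary 1).** On the extremal graph, with $n\ge4$ and an overlap bound in $[\varepsilon_n,1/2)$, no do-free formula computes the identified effect.

By contrast, in a single semi-Markovian graph the numbers of levels do not affect identifiability (Chen and Darwiche, 2025), and every identifiable effect has a do-free formula (Shpitser and Pearl, 2008).

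Section 2 sets up the problem and Section 3 explains the excluded edges. Section 4 proves identifiability, Section 5 proves the matching lower bound, and Section 6 concludes. The lemmas are proved in the appendix.

## 2 Preliminaries and problem setup

Fix a finite set $\mathbb S$ of series, times $t_0,\dots,t_{\max}$, and a maximal lag $\gamma_{\max}\ge1$. Each series has a known finite set of at least two *levels*. The treatment $X$ has $n$ levels, the outcome is $Y$, and $\mathbb O=\mathbb S\setminus\{X,Y\}$.

**Definition 1 (Model).** Each observed variable $V_t$ is a function of latent variables and of other observed variables at times $t-\gamma_{\max},\dots,t$. The latent variables are mutually independent and the equations are acyclic. The equations and latent laws do not change with time. Arguments dated before $t_0$ are replaced by constants.

**Definition 2 (SCG).** The SCG $\mathcal G^s$ of a model has vertex set $\mathbb S$. It contains $V\to V'$ if some $V_s$ is an argument of the equation for some $V'_t$. It contains $V\leftrightarrow V'$ if two distinct variables $V_s$ and $V'_t$ share a latent argument.

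Cycles are always directed, and a *2-cycle* is a pair of edges $V\rightleftarrows V'$ with $V\ne V'$. Faithfulness is not assumed, so an equation may ignore an argument. When an example uses only some edges of an SCG, the others are understood to be ignored arguments at lag one. (To make such an argument act, let it rotate a private uniform noise. This changes no observational or interventional law.)

**Assumption 1 (Positivity).** Every configuration of the observed variables has positive probability.

**Definition 3 (Overlap).** A model has *$\varepsilon$-overlap* if, for every $t$, each level of $Y_t$ has probability at least $\varepsilon$ given all other observed variables at times up to and including $t$.

Thus $0$-overlap adds nothing to Assumption 1.

**Definition 4 (Identifiability).** Let $t_0\le t-\gamma\le t\le t_{\max}$. The micro total effect $\Pr(y_t\mid do(x_{t-\gamma}))$ is *identifiable in $\mathcal G^s$ under $\varepsilon$-overlap* if it is the same in any two models that have SCG $\mathcal G^s$, have $\varepsilon$-overlap, and share a positive observational law.

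For $\varepsilon=0$ this is Definition 5 of Assaad (2025), with the state spaces fixed. The two models may order the variables differently within a time step. The lag $\gamma$ may exceed $\gamma_{\max}$.

**Problem 1.** How much feedback can be added to the front-door graph $X\to W\to Y$, $X\leftrightarrow Y$ before identifiability is lost?

## 3 Feedback that cannot be allowed

Adding $X\to Y$ creates the familiar non-identifiable bow (Pearl, 1995). Each of the following three edges also destroys identifiability on its own. Below, $L,L'$ are fair signs and $N,N'$ are signs with mean $1/2$, all independent and drawn afresh at each time.

**The edge $W\to X$.** Compare $X=L,\ W=XN$ with $W=L,\ X=WN$, taking $Y=WN'$ in both models. The laws agree, but $E[Y_t\mid do(x_t)]$ equals $x_t/4$ in the first model and $0$ in the second.

**The edge $Y\to X$.** Let $W$ be an independent fair sign. A shared latent variable selects $(Y=WL,\ X=YL)$ with probability $1/2$, $(Y=W,\ X=L)$ with probability $1/4$, and $(Y=L',\ X=L)$ otherwise. Then $E[Y_t\mid do(x_t)]=0$ and $p(x,w,y)=(1+xw/2+wy/4)/8$. The model $X=L$, $W\sim p(w\mid X)$, $Y\sim p(y\mid L,W)$ has the same law and gives $x_t/6$.

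**The self-loop $X\to X$.** Let $X_t=(A_t,B_t)$, $A_t=L_t$ and $W_t=B_tN_t$, with initial constants $1$. Compare

$$B_t=L'_t,\quad Y_t=W_tL'_tN'_t\qquad\text{with}\qquad B_t=A_{t-1}L'_t,\quad Y_t=W_tL_{t-1}L'_tN'_t .$$

In both models the $X_t$ are independent and uniform, and $Y_t=N_tN'_t$, so the laws agree. Yet $E[Y_t\mid do(x_{t-1})]$ equals $1/4$ in the first and $0$ in the second. This SCG satisfies Definition 7 of Assaad (2025) through Condition 4(b). That case of its Theorem 1 therefore fails, and we do not rely on that theorem.

Longer cycles behave differently. Their instantaneous order is also unknown, but two orders need not be able to produce the same positive law with different effects.

## 4 The identifiability of total effects in SCGs with feedback

The following criterion involves the graph, the numbers of levels and the overlap bound $\varepsilon$.

**Definition 5 (Feedback front-door criterion).** The criterion holds if:

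1. every bidirected edge has both ends in $\{X,Y\}$;
2. none of $X\to X$, $X\to Y$ and $Y\to X$ is an edge;
3. the strongly connected components of $X$ and of $Y$ contain no 2-cycle;
4. at least one of the following holds:
   - (a) $Y$ is not an ancestor of $X$;
   - (b) $X$ and $Y$ are binary;
   - (c) every cycle through $X$ contains $Y$, and $n\le3$;
   - (d) every cycle through $X$ contains $Y$, $Y$ is binary, $n\ge4$, and $\varepsilon\ge\varepsilon_n$.

Here $\varepsilon_n=\frac12\big(1-\sqrt{m/(2m-1)}\big)$ with $m=\lfloor n/2\rfloor$:

| $n$ | 2, 3 | 4, 5 | 6, 7 | $n\to\infty$ |
|---|---|---|---|---|
| $\varepsilon_n$ | 0 | 0.092 | 0.113 | $(2-\sqrt2)/4\approx0.146$ |

The edges $X\leftrightarrow X$ and $Y\leftrightarrow Y$ are allowed, as are self-loops on all series other than $X$. Case (a) covers Figures 2(a)–(e) of Assaad (2025). It also covers Figures 4(d) and 4(e) there, which contain the cycles $X\to W\to U\to X$ and $W\to Y\to U\to W$.

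Merge each strongly connected component that contains neither $X$ nor $Y$ into one vector-valued series. This preserves the criterion, the acyclicity of the equations and the effect. We may therefore assume that $\mathcal G^s$ has no 2-cycle at all.

**Definition 6 (Representation).** Let $p$ be a positive law with one variable for each series in a subset of $\mathbb S$. Write $o$ for the values of those in $\mathbb O$. A *representation* of $p$ consists of an acyclic subgraph $G$ of the directed part of $\mathcal G^s$ on that subset, and a factorization into probability kernels

$$p(x,y,o)=q(x,y\mid o)\prod_{V\in\mathbb O}k_V(v\mid \mathrm{pa}_G(V)).$$

The kernel $q$ depends only on the $G$-parents of $X$ and $Y$. Its $X$-marginal depends only on the $G$-parents of $X$, and likewise for $Y$. Variables outside the subset are omitted.

The first lemma reduces the problem to one time step. It adapts the factorization of Tian and Pearl (2002).

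**Lemma 1.** *Under Conditions 1 and 2, the law of the variables at time $s$ given any past has a representation in which each $k_V$ is the model's own mechanism $k_{V,s}$ at that past. Moreover,*

$$\Pr(y_t\mid do(x^*_{t-\gamma}))=E\left[\mathbf 1\{Y_t=y_t\}\prod_{s\le t}\prod_{V\in\mathbb O}\frac{k^*_{V,s}}{k_{V,s}}\right],\tag{1}$$

*where the kernels are evaluated at the observed values, except that $k^*_{V,s}$ receives $x^*_{t-\gamma}$ in place of $X_{t-\gamma}$.*

It remains to show that all representations of $p$ have the same kernels $k_V$. The difficulty is that a variable may be a cause of the treatment in one representation and a noisy reading of the outcome in another. Changing the value of such a reading reweights the law by a function of the outcome. The next lemma limits when this reweighting can satisfy the Verma constraint (2).

**Lemma 2.** *Let $\mu,\mu'$ be positive laws of finite variables $(F,B,L)$ such that $\mu'(f,b,l)=\rho(l)\mu(f,b,l)$ and*

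$$\sum_f\mu'(f)\mu'(l\mid f,b)=\sum_f\mu(f)\mu(l\mid f,b)\qquad\text{for all }b,l.\tag{2}$$

*Then $\rho\equiv1$ in each of these cases:*

- *(i) $\mu(l\mid f,b)$ does not depend on $b$;*
- *(ii) $F$ has at most three levels;*
- *(iii) $F$ has $n\ge4$ levels, $L$ is binary, and all $\mu(l\mid f,b)$ and $\mu'(l\mid f,b)$ are at least $\varepsilon_n$.*

The number three has a simple origin. A nonconstant $\rho$ must make at least two levels of $F$ more likely and at least two less likely.

Call a vertex *idle* in a representation if no kernel depends on it as a conditioning argument. After deleting the edges out of idle vertices, the idle vertices are exactly the sinks of $G$. In particular, an idle vertex exists.

In the next two lemmas, the criterion holds and $p$ has two representations, indexed by $1$ and $2$. In case (d), if $Y$ is present, we also assume $p(y\mid\text{all other variables})\ge\varepsilon_n$.

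**Lemma 3.** *A vertex of $\mathbb O$ that is idle in one representation is idle in the other.*

This leaves the possibility that the two representations cut a loop at its two confounded vertices. The last lemma rules that out.

**Lemma 4.** *It is impossible that $Y$ is the only idle vertex of representation 1 and $X$ is the only idle vertex of representation 2.*

**Theorem 1.** *If the feedback front-door criterion holds, then $\Pr(y_t\mid do(x_{t-\gamma}))$ is identifiable under $\varepsilon$-overlap for every $\gamma\ge0$. It is given by (1), with the kernels taken from any representations of the conditional laws of the time steps. Cases (a)–(c) allow $\varepsilon=0$.*

*Proof.* We show by induction on the number of variables that two representations of $p$ have the same kernels $k_V$. There is nothing to prove when no variables remain.

The representations have a common idle vertex. If some vertex of $\mathbb O$ is idle in either, this follows from Lemma 3. Otherwise both sets of idle vertices are nonempty subsets of $\{X,Y\}$, and they intersect by Lemma 4.

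If the common idle vertex lies in $\mathbb O$, its kernel in both representations is its conditional law given all other variables. In every case, summing it out gives two representations of the marginal law, with the other kernels $k_V$ unchanged. The overlap bound survives marginalization, so the induction hypothesis applies.

By Lemma 1 and positivity, the observational law now determines every $k_{V,s}$ at every past. Equation (1) then determines the effect. ∎

For example, suppose the sedative has three dose levels and blood pressure feeds back through an alarm, so that $X\to W\to Y\to U\to X$ and $X\leftrightarrow Y$. Case (c) identifies the effect. It still does so if the alarm also acts on the mediator. The next section shows that a fourth dose level then changes the answer.

## 5 A matching non-identifiability result

Let $\mathcal G^\star$ be the SCG with edges

$$X\to W\to Y\to U\to X,\qquad U\to W,\qquad Y\to Y,\qquad X\leftrightarrow Y,$$

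and a fifth series $Z$ that is a parent of the other four. It satisfies Conditions 1–3, and every cycle through $X$ contains $Y$. The series $Z$ and the self-loop serve only to carry the counterexample to positive lags.

We first construct one time step. Let $n=2m\ge4$ and $0\le\varepsilon<\varepsilon_n$. Choose $c$ with

$$\sqrt{m/(2m-1)}<c<1-2\varepsilon .$$

For small $\eta>0$, put

$$\kappa=1-\frac1m,\qquad \beta=\frac{1-c^2}{c\kappa(1-\eta^2)},\qquad \pi_1=\frac12\left(1+\frac\beta c\right).$$

Since $c^2(1+\kappa)>1$, we have $0<\beta<c$ when $\eta$ is small.

Let $X,W\in\{1,\dots,n\}$ and $Y,U\in\{\pm1\}$. Give each level $x$ a sign $h(x)$, with $m$ levels of each sign. Set $\sigma(x,w)=h(x)$ if $w=x$, and $\sigma(x,w)=-h(x)$ otherwise. Let $k(w\mid x)$ put mass $\pi_1$ on $w=x$ and spread the rest evenly. Define the positive law

$$p(x,w,y,u)=\frac1n\,k(w\mid x)\,\frac{1+c\,\sigma(x,w)\,y}{2}\,\frac{1+\eta yu}{2}.\tag{3}$$

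**Lemma 5.** *For sufficiently small $\eta$, the law (3) satisfies $E[Y]=0$ and $p(y\mid x,w,u)\ge\varepsilon$. It is generated by a model with graph*

$$X\to W\to Y\to U,\qquad X\leftrightarrow Y,$$

*and also by a model with graph*

$$U\to X\to W\to Y,\qquad U\to W,\qquad X\leftrightarrow Y.$$

*The two values $e_1(x),e_2(x)$ of $E[Y\mid do(x)]$ differ for every $x$.*

The sign pattern $\sigma$ produces a Simpson reversal. The outcome is positively associated with $h(X)$ overall, and negatively associated with it within each level of $W$ when $X$ is given its marginal law. The value of $\beta$ makes this reversal exactly strong enough for (2) to hold.

**Theorem 2.** *In $\mathcal G^\star$, let $X$ have $n\ge2$ levels, let $W$ have $2\lfloor n/2\rfloor$ levels, and let $Y,U,Z$ be binary. For every $\gamma\ge0$ and $0\le\varepsilon<1/2$, the effect $\Pr(y_t\mid do(x_{t-\gamma}))$ is identifiable under $\varepsilon$-overlap if and only if $\varepsilon\ge\varepsilon_n$. In particular, under positivity alone it is identifiable if and only if $n\le3$.*

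*Proof.* Sufficiency is Theorem 1, cases (c) and (d). Suppose $\varepsilon<\varepsilon_n$, so that $n\ge4$, and first take $n$ even.

Let the $Z_t$ be independent fair bits. When $Z_t=1$, model $i$ runs the $i$th model of Lemma 5 with fresh latent variables. When $Z_t=0$, both models draw $X_t,W_t,U_t$ uniformly and $Y_t$ with mean $Y_{t-1}/2$, using independent noises. Set $Y_{t_0-1}=1$.

Each time step has the same positive conditional law in the two models. Both have $\varepsilon$-overlap, by Lemma 5 and because $\varepsilon<1/4$.

Intervene on $X_s$, where $s=t-\gamma$. In model $i$, the mean of $Y_s$ becomes $e_i(x)/2+E[Y_{s-1}]/4$, and the second term is common to both models. Each later step multiplies the mean by $1/4$, because $E[Y]=0$ under (3). The two interventional means of $Y_t$ therefore differ by

$$\tfrac12\,4^{-\gamma}\big(e_1(x)-e_2(x)\big)\ne0 .$$

For odd $n$, use the models for $n-1$ and split one treatment level in two with a private fair coin that all other equations ignore. ∎

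A *do-free formula* is a finite expression built from observational probabilities by sums, products and quotients. It defines a real-analytic function on the open simplex of positive laws.

**Corollary 1.** *In the setting of Theorem 2, let $n\ge4$ and $\varepsilon_n\le\varepsilon<1/2$. The effect is identifiable under $\varepsilon$-overlap, but no real-analytic function on the open simplex equals it on all models with $\varepsilon$-overlap. In particular, no do-free formula does.*

*Proof.* Suppose $\Phi$ is such a function. Take the two models constructed above for overlap bound $0$. Modify them so that each variable independently follows its equation with probability $\lambda$ and is uniform otherwise.

The observational laws $P_{i,\lambda}$ and the effects $\theta_{i,\lambda}$ are polynomials in $\lambda$, and the laws are positive on $[0,1]$. At $\lambda=0$ they are uniform, so $\varepsilon$-overlap holds for small $\lambda$. Hence $\Phi(P_{i,\lambda})=\theta_{i,\lambda}$ for small $\lambda$, and by analyticity on all of $[0,1]$. At $\lambda=1$ the laws agree and the effects differ, a contradiction. ∎

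## 6 Conclusion

Under Conditions 1–3, front-door identification extends to many SCGs with instantaneous feedback. When every cycle through the treatment meets a binary outcome, its worst-case limit is exactly $\varepsilon_n$. A complete criterion for known state spaces must therefore take the numbers of levels into account. Once an overlap bound is also known, such a criterion cannot always come with a do-free formula.

These results concern identification, not estimation. The counterexample uses an exact cancellation and its gap is small, so it says nothing about generic distributions. We leave open whether case (b) extends to three levels when the outcome is an ancestor of the treatment and some cycle through the treatment avoids the outcome. Confounding among the other series also remains to be treated.

## A Appendix

### Proof of Lemma 1

By Condition 1, each $V_s$ with $V\in\mathbb O$ has only private latent arguments, so its equation defines a kernel $k_{V,s}$. Let $\Lambda$ collect the latent arguments of the $X$ and $Y$ series. For an observed trajectory $v$, let $Q_s(v)$ be the probability that $\Lambda$ satisfies all the $X$ and $Y$ equations up to time $s$ at the values $v$. Independence of the latent variables gives

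$$\Pr(v_{\le s})=Q_s(v)\prod_{s'\le s}\prod_{V\in\mathbb O}k_{V,s'}(v).$$

Every factor is positive by Assumption 1. Dividing consecutive identities gives the required factorization, with $q=Q_s/Q_{s-1}$ and $Q_{t_0-1}=1$. The graph $G$ consists of the instantaneous edges.

By Condition 2, neither of the equations for $X_s$ and $Y_s$ takes the other variable as an argument. Thus $q$ is the joint law of their outputs, with $\Lambda$ conditioned on an event fixed by the past. At a fixed past, each marginal depends only on the instantaneous arguments of its own equation, as Definition 6 requires.

Under the intervention, keep recording the value that the equation for $X_{t-\gamma}$ would have produced. No $X$ or $Y$ equation takes $X_{t-\gamma}$ as an argument. The recorded trajectory therefore has law $Q_t\prod k^*_{V,s}$, which gives (1). ∎

### Proof of Lemma 2

Put $r(f,b)=E_\mu[\rho(L)\mid f,b]$, $r(f)=E_\mu[\rho(L)\mid f]$ and $\theta(f,b)=r(f,b)/r(f)$. Then

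$$\mu'(f)=\mu(f)r(f),\qquad \mu'(l\mid f,b)=\frac{\mu(l\mid f,b)\rho(l)}{r(f,b)},\qquad \sum_b\mu(b\mid f)\theta(f,b)=1 .$$

Equation (2) becomes

$$\sum_f\mu(f)\mu(l\mid f,b)\left(\frac{\rho(l)}{\theta(f,b)}-1\right)=0.\tag{4}$$

Suppose $\rho\not\equiv1$. Since $E_\mu\rho=1$, positivity gives $\rho_{\min}<1<\rho_{\max}$ and $\rho_{\min}<r(f,b)<\rho_{\max}$.

**Case (i).** Here $\theta\equiv1$, so (4) forces $\rho\equiv1$.

**Case (ii).** Take $l$ minimizing $\rho$. For each $b$, some term of (4) is nonnegative, so some $f$ has $\theta(f,b)\le\rho_{\min}<1$. This level has $r(f)=r(f,b)/\theta(f,b)>1$.

Because $\theta(f,\cdot)$ averages to one, there is a $b'$ with $\theta(f,b')\ge1$. Applying the same argument to $b'$ gives a second level with $r>1$. Taking $l$ maximizing $\rho$ similarly gives two levels with $r<1$. So $F$ has at least four levels.

**Case (iii).** Write $\varepsilon=\varepsilon_n$, so that

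$$4\varepsilon(1-\varepsilon)=(1-1/m)(1-2\varepsilon)^2.\tag{5}$$

Label $L\in\{0,1\}$ so that $\rho(1)>\rho(0)$. One of the sets $\{f:r(f)>1\}$ and $\{f:r(f)<1\}$ has at most $m$ elements. Exchanging $\mu$ with $\mu'$ and swapping the labels if necessary, assume it is the first.

Define

$$\ell(a)=\rho(0)(1-a)+\rho(1)a,\qquad \psi(a)=\rho(1)a/\ell(a).$$

With $a_{fb}=\mu(1\mid f,b)$, $a_f=\mu(1\mid f)$ and $\bar a=\mu(L=1)$, we have

$$\mu'(1\mid f,b)=\psi(a_{fb}),\qquad r(f)=\ell(a_f),\qquad \ell(\bar a)=1.$$

The map $\psi$ multiplies odds by a constant greater than one. It is increasing and concave, and $\psi(1-\psi(a))=1-a$.

Set $\Delta=\psi(\varepsilon)-\varepsilon>0$, $a^*=1-\varepsilon-\Delta$ and $d=a^*-\varepsilon$. Then $\psi(a^*)=1-\varepsilon$. By hypothesis all $a_{fb}$ lie in $[\varepsilon,a^*]$, and so do their averages $a_f$ and $\bar a$. Thus $0\le d<1-2\varepsilon$. By concavity, $\psi(a)-a\ge\Delta$ on this interval.

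Let $T=E_\mu[(r(F)-1)_+]$. This is half the mean absolute deviation of $r(F)$, and so is at most a quarter of its range. We have $\ell(\varepsilon)\le1$ and

$$\frac{\ell(a^*)}{\ell(\varepsilon)}=\frac{a^*(\varepsilon+\Delta)}{\varepsilon(1-\varepsilon)}=1+\frac{\Delta d}{\varepsilon(1-\varepsilon)}.$$

Therefore

$$T\le\frac{\Delta d}{4\varepsilon(1-\varepsilon)}.\tag{6}$$

At $l=1$, the left side of (2) minus the right side is $D_b=\sum_f\mu(f)\chi(a_{fb},a_f)$, where $\chi(a,a')=\ell(a')\psi(a)-a$. Since $\varepsilon+\Delta\le\psi(a_{fb})\le1-\varepsilon$,

$$\chi(a_{fb},a_f)\ge\begin{cases}\Delta+(r(f)-1)(\varepsilon+\Delta)&\text{if }r(f)>1,\\ \Delta+(r(f)-1)(1-\varepsilon)&\text{if }r(f)\le1.\end{cases}\tag{7}$$

If $T=0$, this gives $D_b\ge\Delta>0$, contradicting (2). Otherwise choose $f_0$ with $\mu(f_0)(r(f_0)-1)\ge T/m$, and then choose $b$ with $a_{f_0b}\ge a_{f_0}$. We improve (7) for this term.

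The function $a\mapsto\chi(a,a)-\chi(a^*,a)$ is affine, because $\chi(a,a)=(\rho(1)-1)a$. It vanishes at $a^*$ and equals $\psi(\bar a)-\bar a-\Delta\ge0$ at $\bar a$. It is therefore nonnegative at $a_{f_0}\in[\bar a,a^*]$. Concavity of $\chi(\cdot,a_{f_0})$ on $[a_{f_0},a^*]$ now gives

$$\chi(a_{f_0b},a_{f_0})\ge\chi(a^*,a_{f_0})=\Delta+(r(f_0)-1)(1-\varepsilon).$$

This exceeds the bound in (7) by $(r(f_0)-1)d$. Summing over $f$ and using (6) and (5),

$$D_b\ge\Delta-Td\left(1-\frac1m\right)\ge\Delta\left(1-\frac{d^2}{(1-2\varepsilon)^2}\right)>0 .$$

This contradicts (2). ∎

### Proof of Lemma 3

Suppose $U\in\mathbb O$ is idle in representation 1 but not in representation 2. By representation 1, every ratio

$$p(u',\text{rest})/p(u,\text{rest})\tag{8}$$

depends only on parents of $U$ in $\mathcal G^s$. Since there are no 2-cycles, it depends on no child of $U$.

Take a topological order of $G_2$, with $X$ before $Y$ in case (a). If both $X$ and $Y$ are present, call the first $F$ and the last $L$, and write $q^2=q_F(f\mid o)\,q_L(l\mid f,o)$. Each vertex now has one factor, which is its conditional law given its predecessors.

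Let $C\ne U$ be the last vertex whose factor depends on $u$. The ratio of this factor at $u'$ and $u$ must depend on $c$ for some arguments, since otherwise normalization would make it identically one. Earlier factors do not involve $c$, and later factors cancel in (8). So (8) depends on $c$. Hence $C$ is a parent of $U$ and is not a child of $U$.

Only $q_L$ can depend on a non-parent. Thus both $X$ and $Y$ are present, $C=L$, and

$$L\to U\to F\quad\text{in }\mathcal G^s.$$

In case (a) this reads $Y\to U\to X$, a contradiction.

In the other cases, let $B$ consist of the vertices strictly between $F$ and $L$ whose factors depend on $u$. These are children of $U$. Fix $u,u'$ and the values of all variables outside $\{U,F,L\}\cup B$ so that $q_L$ differs between $u$ and $u'$. The product

$$q_F\cdot\prod_{V\in B}k^2_V\cdot q_L$$

defines a positive law of $(F,B,L)$. Call it $\mu$ at $u$ and $\mu'$ at $u'$. By construction $\mu\ne\mu'$.

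The factors before $F$ do not involve $(f,b,l)$, and the omitted factors after $F$ do not depend on $u$. So $\mu'/\mu$ is a constant multiple of (8). Since $F$ and the vertices of $B$ are children of $U$, this ratio is a function $\rho(l)$.

Also, $\sum_f\mu(f)\mu(l\mid f,b)$ is the $L$-marginal of $q^2$. It does not depend on $u$, because $U$ is not a parent of $L$. Thus (2) holds. We now apply Lemma 2.

- In case (b), or in case (c) with $F=X$, part (ii) applies.
- In case (d) with $F=X$, part (iii) applies. Indeed, $q_L$ is a conditional law of $Y$ under $p$, so it inherits the overlap bound.
- In case (c) or (d) with $F=Y$, we have $X\to U$. No $V\in B$ is a parent of $X$, since the cycle $X\to U\to V\to X$ would avoid $Y$. No $V\in B$ is a $G_2$-parent of $Y$, since it comes later. So $q^2$ does not depend on $b$, and part (i) applies.

Each gives $\mu=\mu'$, a contradiction. ∎

### Proof of Lemma 4

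Suppose $Y$ is the only sink of $G_1$ and $X$ is the only sink of $G_2$. Every vertex is then a $G_2$-ancestor of $X$, which already contradicts case (a).

Let $K_i$ be the product of the kernels $k^i_V$. Since $K_1$ does not depend on $y$ and $K_2$ does not depend on $x$,

$$q^1(x,y\mid o)\,K_1(o\mid x)=q^2(x,y\mid o)\,K_2(o\mid y).\tag{9}$$

It suffices to prove $q^1=q^2$. In that event $K_1$ does not depend on $x$. Neither do the $k^1_V$, which are its successive conditional laws. So $X$ is idle in representation 1, a contradiction.

**Case (b).** Put $\delta=q^1-q^2$, with marginals $\delta_X$ and $\delta_Y$. By (9), $\delta(x,y\mid o)$ has the sign of $K_2(o\mid y)-K_1(o\mid x)$. Let $M$ be the largest absolute value taken by either marginal, and suppose $M>0$. Both variables are binary, so by symmetry we may assume $\delta_Y(y_1\mid o)=M$. Let $y_2$ be the other level.

Reassign the $G_2$-children of $Y$ in topological order. Give each one a value that is no more likely under $y_1$ than under $y_2$, given its other current parents. At the resulting $o$ we have $K_2(o\mid y_1)\le K_2(o\mid y_2)$. No parent of $Y$ has changed, so still $\delta_Y(y_1\mid o)=M$.

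Let $J=\{x:\delta(x,y_1\mid o)>0\}$, a nonempty set. For $x\in J$, the sign rule gives $\delta(x,y_2\mid o)>0$. Hence

$$\sum_{x\in J}\delta_X(x\mid o)>\sum_{x\in J}\delta(x,y_1\mid o)\ge M .$$

Since $X$ is binary, the left side is either a single value of $\delta_X$ or zero. This is impossible, so $M=0$.

By (9), $\log(q^1/q^2)$ is, for fixed $o$, a function of $x$ plus a function of $y$. Both marginals of $\delta$ vanish, so $\sum_{x,y}(q^1-q^2)\log(q^1/q^2)=0$. Every term is nonnegative, and therefore $q^1=q^2$.

**Cases (c) and (d).** Among the vertices present, let $R\subseteq\mathbb O$ be those reachable from $X$ by a directed path avoiding $Y$. Every child in $\mathbb O$ of $X$ or of a vertex of $R$ lies in $R$. No vertex of $R$ is a parent of $X$, because every cycle through $X$ contains $Y$.

Each vertex of $R$ has a $G_2$-path to $X$, and this path must pass through $Y$. Let $B$ be the set of $G_2$-children of $Y$. By acyclicity, $B$ is disjoint from $R$, and $G_2$ has no edge from $B$ to $R$.

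Fix the variables in $\mathbb O\setminus(R\cup B)$. Write $\alpha(r\mid x,b)=\prod_{V\in R}k^1_V$ and $\alpha'(b\mid y)=\prod_{V\in B}k^2_V$, which are probability kernels. The other factors of $K_1$ depend only on $b$. The factors of $K_2$ indexed by $R$ depend only on $r$, and its remaining factors only on $b$. So (9) can be rearranged as

$$\omega:=q^1\,\alpha(r\mid x,b)\,\phi(b)=q^2\,\alpha'(b\mid y)\,\phi'(r)$$

with positive functions $\phi,\phi'$.

For $j=1,2$, the $X$-marginal of $q^j$ does not depend on $r$. Summing over $y,r,x,b$ in that order gives $\sum q^j\alpha\phi=\sum_b\phi(b)$. Likewise, the $Y$-marginal does not depend on $b$, so $\sum q^j\alpha'\phi'=\sum_r\phi'(r)$. It follows that

$$\sum\omega\,\frac{q^2}{q^1}=\sum\omega=\sum\omega\,\frac{q^1}{q^2}.$$

Hence $\sum\omega\,(q^1-q^2)^2/(q^1q^2)=0$, and $q^1=q^2$. ∎

### Proof of Lemma 5

Write $h=h(x)$ and $\sigma=\sigma(x,w)$. The definitions give

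$$\frac1n\sum_x\sigma=\frac{h(w)}m,\qquad \frac1n\sum_xh\sigma=-\kappa,\qquad \sum_wk(w\mid x)\,c\sigma=\beta h.\tag{10}$$

In particular $E[Y]=0$. Bayes' rule applied to (3) gives

$$p(u)=\frac12,\qquad p(x\mid u)=\frac{1+\eta\beta hu}{n},\qquad p(w\mid x,u)=k(w\mid x)\,\frac{1+\eta c\sigma u}{1+\eta\beta hu},$$

$$E[Y\mid x,w,u]=a\sigma+bu,\qquad\text{where}\quad a=\frac{c(1-\eta^2)}{1-\eta^2c^2},\quad b=\frac{\eta(1-c^2)}{1-\eta^2c^2}.$$

As $\eta\to0$, we have $a+b\to c<1-2\varepsilon$, which gives the overlap bound. The choice of $\beta$ says exactly that $b=\eta\beta\kappa a$.

**First model.** Draw a uniform latent level $\xi$ and set $X=\xi$. Draw $W\sim k(\cdot\mid X)$, then $Y$ with mean $c\sigma(\xi,W)$, then $U$ with mean $\eta Y$. The law is (3). Since $E[h(W)\mid do(x)]=h(x)(n\pi_1-1)/(n-1)$, equation (10) gives

$$e_1(x)=\frac{c\,(n\pi_1-1)}{m(n-1)}\,h(x).$$

**Second model.** Put $g(x,w)=\kappa+h\sigma$. Then $|g|\le2$ and $\sum_xg(x,w)=0$. Expanding and using $b=\eta\beta\kappa a$,

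$$p(x\mid u)\,p(y\mid x,w,u)=\frac{1+y(a\sigma+\eta\beta bh)+\eta\beta u\,(h+ayg)}{2n}.\tag{11}$$

We construct a latent vector $\Lambda=(\xi_{+1},\xi_{-1},\zeta_1,\dots,\zeta_n)$ such that $(\xi_u,\zeta_w)$ has law (11) for all $u,w$. Let $\tau=(1-c)/2$.

- With probability $1-\tau$, take $\xi_{+1}=\xi_{-1}=\xi$ uniform. Given $\xi$, draw independent signs $\zeta_w$ with means $\big(a\sigma(\xi,w)+\eta\beta b\,h(\xi)\big)/(1-\tau)$. These lie in $[-1,1]$ for small $\eta$, since $c<1-\tau$.
- With probability $\tau$, draw $\Lambda$ with the following density relative to the uniform law:
$$1+\frac{\eta\beta}{\tau}\sum_{u=\pm1}u\Big(h(\xi_u)+a\sum_w\zeta_w\,g(\xi_u,w)\Big).$$
It has mean one, and it is positive when $2(1+2n)\eta<\tau$.

In the second component, take the marginal of $(\xi_u,\zeta_w)$. The terms involving $\xi_{-u}$ vanish because $h$ and $g$ have mean zero. The terms involving other signs $\zeta_{w'}$ also vanish. The remaining density is $1+(\eta\beta/\tau)\,u\,(h+ayg)$. Mixing the two components gives (11).

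Now draw $U$ uniformly and independently of $\Lambda$. Set $X=\xi_U$, draw $W\sim p(\cdot\mid X,U)$ with private noise, and set $Y=\zeta_W$. This model has the second graph in the statement, and by (11) its law is (3).

Under $do(x)$, the probability that $W=x$ is

$$\pi_2=\frac{\pi_1}{2}\sum_{v=\pm1}\frac{1+\eta cv}{1+\eta\beta v}=\pi_1\,\frac{1-\eta^2c\beta}{1-\eta^2\beta^2}<\pi_1,$$

and the other levels of $W$ are equally likely. Moreover, $W$ is independent of $\Lambda$ under this intervention, and $E[\zeta_w]=a\,h(w)/m$. Thus

$$e_2(x)=\frac{a\,(n\pi_2-1)}{m(n-1)}\,h(x).$$

Since $0<a<c$, $\pi_2<\pi_1$ and $n\pi_1>1$, we have $a(n\pi_2-1)<c(n\pi_1-1)$. Hence $e_1(x)\ne e_2(x)$ for every $x$. ∎
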